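# Matching the Best Conical or Simplicial Subdivision Strategy, up to a Polynomial, in Concave Quadratic Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized branch and bound algorithm for concave quadratic minimization over a polytope that never returns a wrong answer. Suppose that some conical or simplicial subdivision strategy solves an instance to accuracy $\varepsilon$ with $T$ subdivisions. Then our algorithm reaches the same accuracy with an expected number of linear programs that is polynomial in $T$ and the dimension, times a logarithmic factor in the accuracy. The result extends, with convex subproblems, to d.c. functions whose concave part is smooth and strongly concave; the degree of the polynomial then depends on the condition number. As a consequence, a rational concave quadratic program over a polytope can be solved exactly in expected time polynomial in the input length and the number of vertices. The vertices of a rational polytope inscribed in a given rational ellipsoid can be listed within the same bound. The degrees obtained are very large.

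**Key words.** Branch and bound, concave minimization, subdivision strategy, instance optimality, random projection, vertex enumeration.

## 1. Introduction

A conical or simplicial algorithm is not fully specified until a subdivision strategy has been chosen, and this choice can change its running time drastically. For a given instance in $R^n$ and a given tolerance, let $T$ be the least number of radial subdivisions with which such an algorithm can terminate. The minimum is taken over all initial simplices or cones and all strategies, including those that have unlimited time to plan. We ask whether a single algorithm can solve every instance with a number of linear programs polynomial in $n$ and $T$, apart from a logarithmic factor in the accuracy.

Tuy [17] contrasted bisection, which ignores the data, with $\omega$-subdivision, which follows the solutions of the linear programs. He introduced weakly exhaustive processes to combine the convergence of the first with the observed speed of the second. Later, $\omega$-subdivision itself and several variants were shown to converge (cf. [11], [12], [13], [14]). These results do not compare a strategy with the best one. Worst-case bounds for quadratic problems, such as that of Vavasis [18], are exponential in the number of nonconvex variables. In discrete optimization the comparison has been studied: smallest trees with variable branching are hard to approximate [9], while tree-like resolution proofs can be found in quasi-polynomial time [4].

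The closest earlier result that we know is due to Bhattacharyya, Kannan and Kumar [5]. They approximate a polytope with $N$ vertices, to within $\delta$ times its diameter, by $N^{O(1/\delta^2)}$ random linear programs. There the exponent grows with the accuracy, and the answer is wrong with small probability.

We answer the question affirmatively for concave quadratic functions, and more generally for smooth strongly concave functions of bounded condition number. The exponent depends on neither the dimension nor the accuracy, and randomness affects only the running time. The algorithm does not look for a good simplicial tree. It uses the fact that, if such a tree exists, the relevant parts of the feasible set can be subdivided by branching on only $O(\log(n+T))$ random linear forms.

Section 2 introduces a quantity that bounds the work of all radial strategies from below. Section 3 describes the random subdivision and a test that verifies its outcome. Section 4 contains the algorithm and the main theorem. Section 5 applies it to conical and simplicial algorithms, exact solution and vertex enumeration. Section 6 discusses the limits of the result.

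## 2. A General Lower Bound for Radial Subdivision Processes

We write the problem in maximization form:

$$F^*=\max\{F(x):x\in D\},\qquad F(x)=g(Bx)-h(x). \tag{1}$$

Here $D\subset R^n$ is nonempty, compact and convex, $B$ is a $p\times n$ matrix with $1\le p\le n$, and $h:R^n\to R$ is convex. The function $g$ is differentiable and, for a known $\kappa\ge1$,

$$\|y-v\|^2\le g(y)-g(v)-\langle\nabla g(v),y-v\rangle\le\kappa\|y-v\|^2\qquad\forall y,v\in R^p. \tag{2}$$

Norms are Euclidean unless marked otherwise. Every quadratic $F$ has this form with $g(y)=\|y\|^2$ and $\kappa=1$. If $-F$ is a concave quadratic, $h$ can be taken affine.

For $v\in R^p$ define the concave minorant

$$F_v(x)=g(v)+\langle\nabla g(v),Bx-v\rangle-h(x).$$

By (2),

$$\|Bx-v\|^2\le F(x)-F_v(x)\le\kappa\|Bx-v\|^2. \tag{3}$$

A set $D(v,\theta)=\{x\in D:F_v(x)\ge\theta\}$ is called a *cap*. A *subproblem* is either the maximization of some $F_v$ over $D$, or the maximization of a linear function over $D$ or a cap, possibly with extra linear constraints. Subproblems are convex programs and are assumed to be solved exactly. They are linear programs when $D$ is a polytope and $h$ is affine.

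DEFINITION. A finite set $Z\subset R^p$ is an *$\varepsilon$-certificate* if for every $x\in D$ there are weights $\lambda_s\ge0$ $(s\in Z)$ such that

$$\sum_s\lambda_s=1,\qquad \sum_s\lambda_ss=Bx,\qquad \sum_s\lambda_sg(s)-h(x)\le F^*+\varepsilon. \tag{4}$$

The least cardinality of an $\varepsilon$-certificate is denoted by $m(\varepsilon)$.

The function $m$ is nonincreasing. It is finite for $\varepsilon>0$, since by (2) one may take the vertices of a sufficiently fine triangulation of a simplex containing $BD$.

We recall the two classical algorithms (cf. [10], [17]). In both, $\alpha\le F^*$ denotes the best value found so far.

The *simplicial algorithm* starts from a simplex containing $BD$. It deletes a simplex $[s^0,\dots,s^p]$ when $\sum\lambda_ig(s^i)-h(x)\le\alpha+\varepsilon$ for all $x\in D$ such that $Bx$ lies in the simplex, with barycentric coordinates $\lambda_i$. Alternatively, it subdivides a simplex containing $D$ in $R^n$ and interpolates $g(Bx)$ there.

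The *conical algorithm* applies when $h$ is affine. It starts from a cone with apex $x^0\in D$ and $n$ edges that contains $D$. It deletes a cone when the part of $D$ in that cone lies in the simplex spanned by $x^0$ and the last points of the edges in $\{F\le\alpha+\varepsilon\}$. An edge that never leaves this set counts as a recession direction of the simplex.

THEOREM 1. *(a) If a simplicial or conical algorithm with tolerance $\varepsilon\ge0$ terminates after $T$ radial subdivisions, chosen in any way, then $m(\varepsilon)\le n+1+T$.*

*(b) If $h$ is affine and $D$ lies in the convex hull of $N$ points at which $F\le F^*+\varepsilon$, then $m(\varepsilon)\le N$. In particular, if $h$ is affine and $D$ is a polytope, then $m(0)$ is at most the number of its vertices.*

*Proof.* For (b), let $x^1,\dots,x^N$ be the points and take $Z=\{Bx^i\}$. If $x=\sum\lambda_ix^i$ is a convex combination, then $\sum\lambda_ig(Bx^i)-h(x)=\sum\lambda_iF(x^i)\le F^*+\varepsilon$.

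For (a), observe that a radial subdivision creates only one new vertex or edge. In the simplicial case let $Z$ consist of all vertices generated, or of their images under $B$. Then (4) follows from the deletion rule.

In the conical case take $x^0$ and, on each of the at most $n+T$ edges, the last point in $\{F\le F^*+\varepsilon\}$, if there is one. If there is none, $F$ is bounded above on the edge. Since $g$ grows quadratically, $Bx$ is then constant and $h$ is nondecreasing along that edge. By the deletion rule, every $x\in D$ is the sum of a convex combination $x'$ of the chosen points and a nonnegative combination of the directions of such edges. Hence $Bx=Bx'$ and $h(x)\ge h(x')$, and the computation for (b) gives (4). □

REMARK. Part (b) applies to outer approximation, with $N$ the number of vertices of the last outer polytope. Likewise, any covering by $N$ deletable simplices, overlapping or not, gives $m(\varepsilon)\le(n+1)N$.

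A small certificate restricts the shape of every cap, whatever its position and size.

LEMMA 1. *Let $Z$ be an $\varepsilon$-certificate with $m$ elements.*

*(a) For every $v\in R^p$ there are $e^1,\dots,e^m$ of norm at most one such that, for all $\theta\le F^*$,*

$$B\,D(v,\theta)\subset v+\sqrt{F^*+\varepsilon-\theta}\ \operatorname{conv}\{0,e^1,\dots,e^m\}.$$

*(b) For every $x\in D$ there is $s\in Z$ with $\|Bx-s\|^2\le F^*+\varepsilon-F(x)$.*

*Proof.* Let $x\in D$ and take weights as in (4). Average the left inequality of (2) over $y=s$ with these weights. This gives

$$\sum_s\lambda_s\|s-v\|^2\le\sum_s\lambda_sg(s)-h(x)-F_v(x)\le F^*+\varepsilon-F_v(x).$$

The choice $v=Bx$ proves (b). If $x\in D(v,\theta)$, the Cauchy–Schwarz inequality gives $\sum\lambda_s\|s-v\|\le\sqrt{F^*+\varepsilon-\theta}$. Since $Bx-v=\sum\lambda_s(s-v)$, (a) holds with the vectors $(s-v)/\|s-v\|$, read as $0$ when $s=v$. □

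## 3. Subdivision in a Random Projection

Let $K\subset R^p$ be nonempty, compact and convex. We are given $v\in R^p$ and $\rho\ge\delta>0$, and we put $\beta=\rho/\delta$. We wish to cover $K$ by balls of radius $\delta$, and to do so quickly when

$$K\subset v+\rho\operatorname{conv}\{0,e^1,\dots,e^m\},\qquad\|e^i\|\le1. \tag{5}$$

Neither $m$ nor the $e^i$ are known.

The ingredients are classical. That a few random linear forms nearly determine a point of such a set is the phenomenon behind the width estimates of [8]. We derive it by Maurey's sampling argument [16], in the manner of [15]. Random signs are combined with a Hadamard matrix as in [2], and norms are bounded through low-dimensional blocks as in [6].

We use the following estimate of Achlioptas [1]. If $A$ is a $k\times p$ matrix of independent uniform signs, then for each fixed $u\in R^p$,

$$\tfrac k2\|u\|^2\le\|Au\|^2\le\tfrac{3k}2\|u\|^2 \tag{6}$$

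fails with probability at most $2e^{-k/24}$. We also use the bound

$$\#\{a\in\mathbb Z^k:\|a\|\le t\sqrt k\}\le\big(\sqrt{2\pi e}\,(t+\tfrac12)\big)^k. \tag{7}$$

It holds because the unit cubes centred at these points lie in the ball of radius $(t+\frac12)\sqrt k$.

Let $P$ be the least power of two with $P\ge p$. Let $\sigma^1,\dots,\sigma^P\in\{\pm1\}^p$ be the rows of the Sylvester–Hadamard matrix of order $P$, restricted to its first $p$ columns, with $\sigma^1=(1,\dots,1)$. For a $k\times p$ sign matrix $A$ put $A_j=A\operatorname{diag}(\sigma^j)$, so that $A_1=A$. The Hadamard columns are orthogonal, so for *every* sign matrix $A$,

$$\frac1P\sum_{j=1}^P\|A_ju\|^2=k\|u\|^2\qquad\forall u\in R^p. \tag{8}$$

COVERING PROCEDURE. For $k=1,2,\dots$ perform the following trial, until one succeeds.

1) Draw a new $k\times p$ matrix $A$ of independent uniform signs.

2) List the nonempty cells

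$$K_a=\{y\in K:\|A(y-v)-(\delta/5)a\|_\infty\le\delta/10\},\qquad a\in\mathbb Z^k.$$

To do so, impose the $k$ coordinate conditions one at a time. The minimum and maximum of the next coordinate over a partial cell show which of its slices are nonempty. Abandon the trial as soon as some level has more than $(32\beta)^k$ nonempty partial cells.

3) In each nonempty $K_a$ find a point $w^a$. For every $j\le P$ and every $b\in\mathbb Z^k$ with $\|b\|^2\le4k$, test whether

$$\max\{\langle b,A_j(y-w^a)\rangle:y\in K_a\}\le k\delta. \tag{9}$$

If all tests hold, return the set $W$ of the points $w^a$. Otherwise abandon the trial.

THEOREM 2. *Whenever the procedure returns $W$, every point of $K$ is within distance $\delta$ of $W$. If (5) holds, the procedure terminates with probability one. The expected number of linear maximizations, and the expected size of $W$, are then at most $(2pm)^{O(\beta^2\log2\beta)}$.*

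*Proof.* Let $0\ne z\in R^k$, and round $\frac32\sqrt k\,z/\|z\|$ to a nearest integer vector $b$. The rounding error has norm at most $\frac12\sqrt k$. Hence $\|b\|\le2\sqrt k$ and $\langle b,z\rangle\ge\sqrt k\|z\|$. The tests (9) therefore imply $\|A_j(y-w^a)\|^2\le k\delta^2$ for all $y\in K_a$ and all $j$. By (8), $\|y-w^a\|\le\delta$. The cells cover $K$, so the first assertion holds whatever signs were drawn.

Now assume (5). Put $q=\lceil200\beta^2\rceil$ and $E=\{0,\pm e^1,\dots,\pm e^m\}$. Call trial $k$ *good* if every $A_j$ satisfies (6) for every sum $u$ of $q$ elements of $E$, repetitions allowed. These sums include the elements of $E$. Each $A_j$ is itself a matrix of independent uniform signs, so

$$\Pr(\text{trial }k\text{ is not good})\le2P(2m+1)^qe^{-k/24}. \tag{10}$$

We show that a good trial succeeds. By (5) and convexity of the norm, $\|A(y-v)\|\le\rho\sqrt{3k/2}$ on $K$. A nonempty cell therefore has

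$$\|a\|\le\big(5\beta\sqrt{3/2}+\tfrac12\big)\sqrt k\le7\beta\sqrt k.$$

By (7) there are at most $(32\beta)^k$ such indices $a$. The index of every nonempty partial cell extends to one of them, so the trial is not abandoned in Step 2.

Next let $y\in K_a$ and $u=y-w^a$. Then $u\in2\rho\operatorname{conv}E$, so $u$ is the mean of a random vector $U$ with values in $2\rho E$. Let $\bar U$ be the average of $q$ independent copies of $U$. For any fixed matrix $G$,

$$\|Gu\|^2\le\mathbb E\|G\bar U\|^2\le\|Gu\|^2+\frac1q\mathbb E\|GU\|^2.$$

Every value of $U$ and of $\bar U$ satisfies (6) for every $A_j$. Taking $G=I$ and $G=A_j$, we obtain

$$\|u\|^2\le\frac2k\mathbb E\|A\bar U\|^2\le\frac2k\|Au\|^2+\frac{12\rho^2}q,$$

$$\frac1k\|A_ju\|^2\le\frac32\mathbb E\|\bar U\|^2\le\frac32\|u\|^2+\frac{6\rho^2}q.$$

Since $y$ and $w^a$ lie in the same cell, $\|Au\|^2\le k\delta^2/25$. Consequently

$$\frac1k\|A_ju\|^2\le\frac{3\delta^2}{25}+\frac{24\rho^2}q\le\frac{6\delta^2}{25}<\frac{\delta^2}4.$$

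As $\|b\|\le2\sqrt k$, all the tests (9) hold.

It remains to count. By (7) there are at most $11^k$ vectors $b$. Put $\Lambda=352\beta$. Trial $k$, good or not, uses at most

$$(32\beta)^k(2k+1+P\,11^k)\le3p\Lambda^k$$

linear maximizations, including one for each point $w^a$. Let $k_0=\lceil24\ln(2P(2m+1)^q)\rceil$. By (10), trial $k_0+i$ fails with probability at most $e^{-i/24}$. The trials are independent, so trial $k_0+i$ is reached with probability at most $e^{-i(i-1)/48}$. The expected total is at most

$$3p\Lambda^{k_0}\Big(2+\sum_{i\ge1}\Lambda^ie^{-i(i-1)/48}\Big)\le p\,\Lambda^{k_0+O(\log\Lambda)}.$$

Since $k_0=O(\beta^2\log(2pm))$, the theorem follows. □

## 4. The Algorithm

Applying Theorem 2 recursively would multiply the number of pieces at every scale. Lemma 1(b) prevents this: the pieces worth keeping cluster around the points of any certificate, so they can be merged after each stage.

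The algorithm maintains a finite set $X\subset D$, a radius $r$, and an incumbent $\bar x$ with value $\alpha=F(\bar x)$.

0) Compute the smallest rectangle containing $BD$, and let $R_0$ be the sum of its $p$ side lengths. Take any $w\in BD$ and let $\bar x$ maximize $F_w$ over $D$. Set $X=\{\bar x\}$ and $r=\sqrt\kappa R_0$. If $r^2\le\varepsilon$, return $\bar x$.

1) Set $\eta=r/12$. For each $x\in X$ apply the Covering Procedure with

$$v=Bx,\qquad K=B\,D(v,\alpha-\kappa r^2),\qquad\rho=2\sqrt\kappa\,r,\qquad\delta=\eta/\sqrt\kappa.$$

Let $W$ be the union of the sets returned.

2) For each $w\in W$ find a maximizer $x^w$ of $F_w$ over $D$. Update $\bar x$ and $\alpha$ with these points. If $\eta^2\le\varepsilon$, return $\bar x$.

3) Discard every $x^w$ with $F(x^w)<\alpha-\eta^2$. From the rest, greedily select a maximal subset whose images under $B$ are pairwise more than $4\eta$ apart. Let this subset be the new $X$, replace $r$ by $r/2$, and go to 1).

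THEOREM 3. *Assume (2), let $\varepsilon>0$, and let $d$ be the diameter of $BD$. The algorithm terminates with probability one, and its output always satisfies $\bar x\in D$ and $F(\bar x)\ge F^*-\varepsilon$. The expected number of subproblems is at most*

$$\big(2p\,m(\varepsilon)\big)^{c\kappa^2\log2\kappa}\,\log\big(2+d^2/\varepsilon\big),$$

*where $c$ is an absolute constant.*

*Proof.* Let $Z$ be an $\varepsilon$-certificate with $m=m(\varepsilon)$ elements. We claim that, for all outcomes of the random choices, the following hold whenever Step 1 is entered:

(i) for every optimal $x^*$ there is $x\in X$ with $\|Bx-Bx^*\|\le r$;

(ii) $\alpha\ge F^*-r^2$, and $F(x)\ge\alpha-r^2$ for all $x\in X$;

(iii) $\varepsilon\le r^2$ and $|X|\le m$.

At the first entry, (i) and (iii) follow from $R_0\ge d$ and the test in Step 0. By (3),

$$F(\bar x)\ge F_w(\bar x)\ge F_w(x^*)\ge F^*-\kappa R_0^2.$$

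This gives (ii), and also justifies termination in Step 0.

Suppose (i)–(iii) hold at the start of a stage. By (ii), the cap belonging to $x\in X$ contains $x$, so it is nonempty. Let $x^*$ be optimal, choose $x$ by (i), and put $v=Bx$. By (3), $F_v(x^*)\ge F^*-\kappa r^2\ge\alpha-\kappa r^2$, so $x^*$ lies in the cap belonging to $x$. By Theorem 2, some $w\in W$ has $\|w-Bx^*\|\le\delta$. Using (3) again,

$$F(x^w)\ge F_w(x^w)\ge F_w(x^*)\ge F^*-\kappa\delta^2=F^*-\eta^2, \tag{11}$$

$$\|Bx^w-w\|^2\le F(x^w)-F_w(x^w)\le\eta^2. \tag{12}$$

After Step 2 we thus have $\alpha\ge F^*-\eta^2$, and termination there is correct.

If the algorithm continues, then $\varepsilon<\eta^2$. By (11) the point $x^w$ is not discarded. By (12) its image is within $\eta+\delta\le2\eta$ of $Bx^*$. By maximality, some point of the new $X$ has its image within $6\eta=r/2$ of $Bx^*$. This proves (i) for the next stage. Since $\eta<r/2$, (ii) and the first part of (iii) hold as well.

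Every point of the new $X$ has value at least $F^*-2\eta^2$. By Lemma 1(b), its image is within $\sqrt{2\eta^2+\varepsilon}<2\eta$ of a point of $Z$. The images are more than $4\eta$ apart, so these points of $Z$ are distinct. Hence $|X|\le m$, and the claim is proved.

Now consider the cost of a stage. For $\theta=\alpha-\kappa r^2$, (ii) and (iii) give

$$F^*+\varepsilon-\theta\le(2+\kappa)r^2\le\rho^2.$$

By Lemma 1(a), each of the at most $m$ calls in Step 1 satisfies (5), with $\beta=24\kappa$. By Theorem 2, the expected number of subproblems in the stage, conditional on the past, is $(2pm)^{O(\kappa^2\log2\kappa)}$.

Finally, $r$ starts at no more than $\sqrt\kappa\,pd$ and is halved at each stage. By (iii) there are $O(\log(2+\kappa p^2d^2/\varepsilon))$ stages. The dependence of this factor on $\kappa$ and $p$, and the $2p+1$ subproblems of Step 0, are absorbed by increasing $c$. □

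REMARK. The tolerance enters only through the stopping tests. Consider the inclusion problem (DC) of [17] with $C=\{F\le\gamma\}$, where $\gamma>F^*$. Replace the two tests by $\alpha+r^2\le\gamma$ and $\alpha+\eta^2\le\gamma$. The algorithm then proves $D\subset C$ within the bound of Theorem 3 for $\varepsilon=\gamma-F^*$, without knowing this number.

## 5. Applications

### I. CONICAL AND SIMPLICIAL ALGORITHMS

Theorems 1 and 3 together answer the question of Section 1.

COROLLARY 1. *Assume (2). If some simplicial or conical algorithm solves (1) with tolerance $\varepsilon>0$ using $T$ radial subdivisions, then the algorithm of Section 4 solves it with the same tolerance using an expected number of at most*

$$(n+T+1)^{O(\kappa^2\log2\kappa)}\log(2+d^2/\varepsilon)$$

*subproblems. For concave quadratic minimization over a polytope, the exponent is an absolute constant and the subproblems are linear programs.*

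There is no such comparison in the opposite direction.

THEOREM 4. *Let $n=2l$, $F(x)=\|x\|^2$ and $D=\Delta\times\Delta$, where $\Delta\subset R^l$ is a regular simplex with centre $0$ and circumradius $1/\sqrt2$. Then $m(0)\le(l+1)^2$. Every simplicial or conical algorithm that terminates with tolerance $\varepsilon\le\frac12$ generates at least $(4/3)^l/(4l+2)$ simplices or cones.*

*Proof.* The polytope has $(l+1)^2$ vertices, all of norm one. Thus $F^*=1$, and Theorem 1(b) gives the first assertion.

For each deleted simplex or cone there are points $s^0,\dots,s^n$ such that every point of $D$ in it is a convex combination $\sum\lambda_is^i$ with $\sum\lambda_i\|s^i\|^2\le\frac32$. As in Lemma 1, all these combinations lie in

$$\sqrt{3/2}\,\operatorname{conv}\{0,e^0,\dots,e^n\},\qquad\|e^i\|\le1.$$

The last point of $\operatorname{conv}\{e^0,\dots,e^n\}$ on a ray from $0$ is a convex combination of at most $n$ of the $e^i$. The displayed set is therefore a union of $n+1$ possibly degenerate simplices with a vertex at $0$. By Hadamard's inequality, its volume is at most $(2l+1)(3/2)^l/(2l)!$.

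A regular $l$-simplex of circumradius one has volume $(1+1/l)^{l/2}\sqrt{l+1}/l!$. Hence $D$ has volume at least $2^{-l}(l+1)/(l!)^2$. The deleted sets cover $D$, so their number is at least

$$\frac{l+1}{2l+1}\binom{2l}{l}3^{-l}\ge\frac{(4/3)^l}{4l+2}.\qquad\square$$

### II. EXACT SOLUTION AND VERTEX ENUMERATION

Vertices can be listed in time polynomial in the input and output size for nondegenerate systems [3] and for 0/1-polytopes [7]. The next theorem needs neither assumption. Time is now measured in bit operations.

THEOREM 5. *Let $D$ be a nonempty polytope given by rational inequalities, let $f$ be a rational concave quadratic function, and let $L$ be the input length. A randomized algorithm that never errs finds an exact global minimizer of $f$ over $D$ in expected time polynomial in $L$ and $m(0)$, and hence in $L$ and the number of vertices of $D$. If $f$ is strictly concave, it lists all global minimizers within the same bound.*

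*Proof.* We may assume that $f$ is not affine. Symmetric Gaussian elimination gives

$$-f(x)=\sum_{i=1}^p\mu_i(Bx)_i^2-h(x),$$

with $h$ affine, all $\mu_i>0$, and rational data of polynomial size. Scaling the rows of $B$ by powers of two, we arrange that $1\le\mu_i<4$. Then (2) holds with $\kappa=4$, and all data used by the algorithm are rational.

Standard bounds on the size of vertices provide a polynomial $\pi$ such that $R_0\le2^{\pi(L)}$ and $\tau=2^{-\pi(L)}$ has the following properties. Distinct values of $f$ at vertices differ by more than $\tau$, and distinct images of vertices under $B$ are more than $\tau$ apart.

Run the algorithm with $\varepsilon=\tau$, always choosing basic solutions of the linear programs. Then $\bar x$ and all points of $X$ are vertices of $D$, so the output is exactly optimal.

The number of stages is polynomial in $L$. Only $r$ and vertices of $D$ are passed from one stage to the next, so the sizes of numbers do not accumulate. Every linear program arising from trial $k$, including those of Step 2, has size polynomial in $L$ and $k$. A polynomial factor in $k$ only multiplies $\Lambda$ by a constant in the proof of Theorem 2. The greedy selection needs at most $m(0)|W|$ distance computations. Since $m(\tau)\le m(0)$, the time bound follows.

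If $f$ is strictly concave, then $B$ is invertible and all minimizers are vertices. Omit the stopping tests and continue until $r\le\tau$. Properties (i)–(iii) and the cost estimate for a stage remain valid with $\varepsilon=0$. By (i) and the choice of $\tau$, every minimizer then belongs to $X$. Output the best points of $X$. □

COROLLARY 2. *Suppose that all vertices of a polytope, given by rational inequalities, lie on the boundary of a given rational ellipsoid. Then they can be listed without error in expected time polynomial in the input length and their number.*

*Proof.* Apply Theorem 5 to the negative of the quadratic function defining the ellipsoid. Every vertex is a global minimizer. □

## 6. The Condition Number and Other Limits

A bound in terms of $m(\varepsilon)$ is unlikely to hold with a degree independent of $\kappa$.

THEOREM 6. *Unless $\mathrm{NP}=\mathrm{ZPP}$, no algorithm that never errs solves (1) to accuracy $\varepsilon$ in expected time bounded by one fixed polynomial in the input length and $m(\varepsilon)$. This holds even when $D$ is a cube, $h=0$, and $g$ is separable and piecewise quadratic with $\kappa=1+32p^4$.*

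*Proof.* Take a graph with $p\ge1$ edges, adding isolated vertices so that it has $n\ge p$ vertices. Let $D=[0,1]^n$, and let $Bx$ have a coordinate $x_i-x_j$ for each edge $ij$. The maximum $\nu\le p$ of $\|Bx\|_1$ over $D$ is the size of a maximum cut, which is NP-hard to compute.

Put $N=8p^2$. Let $H(t)=N|t|$ for $|t|\ge1/N$, and $H(t)=(N^2t^2+1)/2$ otherwise. The function $g(y)=\|y\|^2+\sum_iH(y_i)$ satisfies (2) with $\kappa=1+N^2/2$, and

$$N\|y\|_1\le g(y)\le N\|y\|_1+\|y\|^2+p/2.$$

With $\varepsilon=2p^2$ this gives $N\nu\le F^*\le N\nu+\varepsilon$.

The ball $\{\|y\|_1\le\nu\}$ contains $BD$, and $g\le N\nu+\varepsilon\le F^*+\varepsilon$ at its $2p$ vertices. Hence $m(\varepsilon)\le2p$. On the other hand, any $\varepsilon$-optimal $\bar x$ satisfies $|F(\bar x)/N-\nu|\le\frac14$, and so determines $\nu$. □

REMARKS. (i) Theorem 6 concerns $m(\varepsilon)$, which by Theorem 4 can be much smaller than $T$. We do not know whether a bound polynomial in $T$ is possible for arbitrary concave functions.

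(ii) Corollary 1 does not cover rectangular algorithms. A partition into $N$ rectangles yields, by the argument of Theorem 1, only $m(\varepsilon)\le2^pN$.

(iii) The degree delivered by our proof exceeds $10^7$ even for $\kappa=1$, so we do not propose the algorithm for computation. Much smaller exponents are possible if one gives up verification and compares only with the number $N$ of vertices. The following argument is close to that of [5].

Let $D$ be a polytope, $h$ affine and $g(y)=\|y\|^2$, so that $F_w(x)=F(x)-\|Bx-w\|^2$. Suppose $\|v-Bx^*\|\le r$ for an optimal $x^*$. Put $t=\sqrt{2\ln4N}$ and $\omega=0.45r/t$, and draw $w$ from the Gaussian law with mean $v$ and covariance $\omega^2I$. Write $w=Bx^*+\omega\xi$. A vertex $x$ maximizing $F_w$ satisfies

$$\|Bx-Bx^*\|^2\le2\omega\langle\xi,Bx-Bx^*\rangle.$$

Consider the set of $\xi$ for which $\langle\xi,Bx-Bx^*\rangle\le t\|Bx-Bx^*\|$ at all vertices $x$. Its standard Gaussian measure is at least $\frac34$. On a half-space of measure $\frac12$, the density of $\xi$ is at least $e^{-r^2/2\omega^2}\ge(4N)^{-5}$ times the standard density. Hence, with probability at least $\frac14(4N)^{-5}$, one randomly perturbed linearization returns a vertex whose image is within $0.9r$ of $Bx^*$, in any dimension.
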